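\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\ve}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\begin{center}{\Large\bf Spectral edge at the bulge of a slowly varying
random band matrix. Critical dimension sixteen.}\\[0.4cm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider Gaussian band matrices on a $D$-dimensional lattice whose
local spectral edge varies slowly and has a single highest point, a
nondegenerate maximum. The band has width $b$, its parameters vary on
the length $bd$, and $d\to\infty$ with $b\ge d^{10}$. We study the
limiting number of states within a small rescaled distance $\delta$ of
the edge. For $D\le15$ it is asymptotic to $C\delta^{3/2}$, whatever the
Hessian at the maximum. For $D\ge16$ and a nearly isotropic Hessian it
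is asymptotic to $C\delta^{1+\beta}$, where
\[
\beta=\frac{D-6+\sqrt{D^2-20D+68}}{D-6-\sqrt{D^2-20D+68}}
\]
is the ratio of two decay rates of a Fisher--KPP front. In every
dimension some anisotropic Hessians keep the exponent $3/2$.
\end{abstract}

{\bf 1.} Random band matrices serve as models of disordered conductors.
If the parameters of the band vary slowly in space, each point has its
own local semicircle. The top of the spectrum is then formed near the
bulge, where the local edge is highest. Silvestrov \cite{S} reduced the
Dyson equation at the bulge of a wire to $y''+y^2=\ve+x^2$. He assumed
that this equation has a last smooth real solution as $\ve$ decreases.
From this he deduced that the density of states ends with a square root,
although a superposition of local semicircles would vanish faster.

In this note we ask whether the square root always survives. The answer
depends on the dimension of the sample.

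Let $b,d$ be integers and let the sites $i$ run over $(\Z/bd\Z)^D$,
represented by a cube centered at $0$. Fix a continuous radial function
$f\ge0$ of compact support with $\int f=1$ and $\int X_1^2f=2$. Fix
smooth real functions $h$ and $\sigma>0$ on the unit torus, and put
$h_i=h(i/bd)$, $\sigma_i=\sigma(i/bd)$. The Hamiltonian is
\begin{equation}\label{model}
H_{ij}=h_i\delta_{ij}+V_{ij},\qquad
\overline{|V_{ij}|^2}=\sigma_i\sigma_jP_{ij},\qquad
P_{ij}=\frac{f((i-j)/b)}{\sum_k f(k/b)} .
\end{equation}
Here $V$ is real symmetric or complex Hermitian, with independent
centered Gaussian entries on and above the diagonal. We suppose that the
local edge $E_e=h+2\sigma$ attains its maximum only at the origin, and
that
\[
h(0)=0,\qquad \sigma(0)=1,\qquad E_e(s)=2-Q(s)+O(|s|^3)
\]
with a positive definite quadratic form $Q$. The scaling variables are
those of \cite{S},
\[
\eta=d^{-2/3},\qquad x_i=\sqrt\eta\;i/b,\qquad E=2+\eta^2\ve .
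\]
Let $2+\eta^2\ve_a$ and $\Psi_a$ be the eigenvalues and normalized
eigenvectors of $H$. The rescaled local and total densities of states
are the measures
\[
\mu^d_i=\eta^{-3}\,\overline{\sum_a|\Psi_a(i)|^2\delta_{\ve_a}}\,,\qquad
\mu^d=(\sqrt\eta/b)^D\sum_i\mu^d_i .
\]
For $D\ge16$ let $m<n$ be the roots of
\begin{equation}\label{roots}
\gamma^2-(D-6)\gamma+2(D-4)=0 .
\end{equation}
They are real, and $2<m\le4$. Below $r=|x|$, the letters $c,C$ denote
positive constants which may change from line to line, and $\sim$ means
that the ratio tends to one.

\medskip
{\bf Theorem.} {\it Let $d\to\infty$ with $b\ge d^{10}$. There are
measures $\mu_x$, $x\in\R^D$, depending only on $Q$, such that
$\mu^d_i\to\mu_x$ whenever $x_i\to x$, and $\mu^d\to\mu=\int\mu_x\,dx$,
both vaguely. There is a finite $\ve_*$, above which these measures
vanish, with the following properties. Put
$N(\delta)=\mu([\ve_*-\delta,\ve_*])$ and
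$N_x(\delta)=\mu_x([\ve_*-\delta,\ve_*])$, and let $\delta\downarrow0$.

{\rm(a)} If $D\le15$, then for every $Q$
\begin{equation}\label{regular}
N(\delta)\sim C\delta^{3/2},\qquad N_x(\delta)\sim C_x\delta^{3/2}
\quad\mbox{for all }x .
\end{equation}

{\rm(b)} For each $D\ge16$ there is $\kappa_D>0$ such that, if the ratio
of the largest to the smallest eigenvalue of $Q$ is below $1+\kappa_D$,
then
\begin{equation}\label{singular}
N(\delta)\sim C\delta^{1+n/m},\qquad N_0(\delta)\sim C'\delta^{1-2/m}.
\end{equation}

{\rm(c)} For each $D\ge16$ there are also forms $Q$ for which
{\rm(\ref{regular})} holds.}
\medskip

Thus in case (b) the exponent $1/2$ of the density is replaced, in the
integrated sense, by $\beta=n/m$. This is $3/2$ for $D=16$ and $10/3$
for $D=19$, and it is irrational in all other dimensions $D\ge16$. At
the center of the bulge the local density is unbounded.

For a fixed variance profile, the Dyson equation has only square root
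edges and cubic root cusps when its solution is bounded and suitable
irreducibility conditions hold \cite{AEK,AltEK,HSX}. Other exponents are
known when they are inherited from the law of the diagonal part
\cite{LS}. Blocks of zeros in the profile produce rational exponents at
the center of the spectrum \cite{KR,Ko}. The exponent $\beta$ has a
different origin. It appears in the limit $d\to\infty$ and is the same
for an open set of smooth profiles. The edge theorems for band matrices
in \cite{So,LZ} concern profiles with constant row sums, which have no
bulge.

\medskip
{\bf 2.} We begin with the Green function. Write $V=\sum_a g_aA_a$ with
independent standard real Gaussians $g_a$, and replace them by free
semicircular variables in an algebra with trace $\tau$. This gives an
operator $H_f$, which sums the planar graphs. The matrix
$({\rm id}\otimes\tau)(E-H_f)^{-1}$ is diagonal, and its entries obey
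the Dyson equation \cite{Shl}
\[
1/G_i=E-h_i-\sigma_i\sum_jP_{ij}\sigma_jG_j .
\]
We have $H_f=h+\sqrt\sigma\,S\sqrt\sigma$. Since $P$ is stochastic, $S$
has the standard semicircle law at every site, and $\|S\|=2$. Hence
\begin{equation}\label{opineq}
H_f\le h+2\sigma,\qquad 0<\sigma_iG_i<1\quad\mbox{for }E>2 .
\end{equation}
Put $\sigma_iG_i=1+\eta\,y^d(x_i,\ve)$, $\Delta_d=(P-1)/\eta$ and
$Q_d(x)=(2-E_e(\eta x))/\eta^2$. The Dyson equation becomes, exactly,
\begin{equation}\label{lattice}
\Delta_dy^d+\frac{(y^d)^2}{1+\eta y^d}=\frac{\ve+Q_d}{\sigma}.
\end{equation}
Here $cr^2\le Q_d\le Cr^2$. Locally uniformly, $Q_d\to Q$, $\sigma\to1$
and $\Delta_d\varphi\to\Delta\varphi$ for smooth $\varphi$. The limiting
equation is therefore
\begin{equation}\label{main}
\Delta y+y^2=\ve+Q(x),\qquad x\in\R^D .
\end{equation}
Call $Y$ a supersolution if $\Delta Y+Y^2\le\ve+Q$. For $\ve>0$ the
concave function $-\sqrt{\ve+Q}$ is a supersolution. It becomes a
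subsolution when a large constant is subtracted. Hence (\ref{main}) has
a smooth solution with
\begin{equation}\label{start}
-\sqrt{\ve+Q}-\ve^{-1/4}\sqrt{{\rm tr}\,Q}\le y\le-\sqrt{\ve+Q}.
\end{equation}

Let us show that $y^d\to y$ for $\ve>0$. By (\ref{opineq}),
$-1/\eta<y^d<0$. Also $\Delta_dr^2\le C$ on the whole torus, because the
steps of $P$ are centered and reduction modulo the period does not
increase $r$. At a minimum point of $y^d+r^2$ equation (\ref{lattice})
then gives $(y^d)^2\le C(1+r^2)$. Thus $y^d\ge-C-r^2$ everywhere. In a
fixed ball $r\le R$ the difference $w=y^d-y$ satisfies
\[
\Delta_dw+(y^d+y)w=o(1),\qquad y^d+y\le-\sqrt\ve .
\]
Take $\Gamma=\exp(\theta\sqrt{1+r^2})$ with $\theta>0$ and
$\theta^2+D\theta<\sqrt\ve$. Then $\Delta_d\Gamma\le\sqrt\ve\,\Gamma$ in
the ball for large $d$. The discrete maximum principle gives
$|w|\le o(1)+CR^2e^{-\theta R}\Gamma$ there. Letting $d\to\infty$ and
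then $R\to\infty$, we get $y^d\to y$ locally uniformly.

We shall often use the following standard property of Herglotz
functions.

\smallskip
(H) {\it Consider functions analytic off $(-\infty,0]$, real on
$(0,\infty)$, with nonpositive imaginary part in the upper half plane.
If a sequence of them converges on $(0,\infty)$, it converges locally
uniformly off the cut, and so do all derivatives.}
\smallskip

It applies to $y^d(x_i,\cdot)$ as $x_i\to x$. The limit has the
representation
\begin{equation}\label{rep}
y(x,\ve)=y(x,1)-a_x(\ve-1)
+\int\Big(\frac1{\ve-t}-\frac1{1-t}\Big)d\mu_x(t),\qquad a_x\ge0,
\end{equation}
which defines $\mu_x$. Convergence in the upper half plane implies vague
convergence of the representing measures. So $\nu_i\to\mu_x$, where
$\nu_i$ is the analogue of $\mu^d_i$ for $H_f$.

To sum over the sites, let $\varphi\ge0$ be continuous and supported in
$[-K,K]$. By (\ref{opineq}) the operator $T=(H_f-2)/\eta^2$ satisfies
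$Q_d\le-T$. Taking the trace against $\varphi(T)$ we find
\[
\sum_iQ_d(x_i)\nu_i(\varphi)\le K\sum_i\nu_i(\varphi).
\]
The sites with $r>R$ thus carry at most a fraction $CK/R^2$ of
$\sum_i\nu_i(\varphi)$. The remaining sites give a Riemann sum. It
follows that $(\sqrt\eta/b)^D\sum_i\nu_i\to\mu$ vaguely, that $\mu$ is
locally finite, and that for Borel sets $I\subset(-K,K)$
\begin{equation}\label{tight}
\int_{r>R}\mu_x(I)\,dx\le CKR^{-2}\mu(I).
\end{equation}

The nonplanar graphs are controlled by Theorem 2.8 and Corollary 2.9 of
\cite{BBH}. Put $v=\|{\rm Cov}(V)\|\,\|\overline{V^2}\|$, where
${\rm Cov}(V)$ is the covariance matrix of the entries. These results
state that
\begin{gather*}
\big\|\overline{(E-H)^{-1}}-({\rm id}\otimes\tau)(E-H_f)^{-1}\big\|
\le v\,({\rm Im}\,E)^{-5},\\
\big|\overline{{\rm tr}\,\varphi(H)}-({\rm tr}\otimes\tau)\varphi(H_f)\big|
\le Cv\,\|\varphi\|_{W^{6,1}},
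\end{gather*}
where ${\rm Im}\,E>0$ and the trace is normalized. In our model
$v\le Cb^{-D}\le C\eta^{15D}$. At fixed nonreal $\ve$ the first bound
changes $y^d$ by $O(v\eta^{-11})$. For a fixed smooth test function of
$\ve$ the second changes the total density by $O(v\eta^{-13-D})$. Both
errors tend to zero. This proves the convergence asserted in the
theorem.

\medskip
{\bf 3.} Next we continue the real solution to smaller $\ve$. This is
parallel to the theory of minimal branches for the Dirichlet problem
\cite{CR,BV}. We use the maximum principle in the following form.

\smallskip
(M) {\it Let $-\Delta+q\ge\lambda>0$ as a quadratic form on a domain
$\Omega$, with $q$ locally bounded. Let $w$ be locally $H^1$ and of
polynomial growth. If $(-\Delta+q)w\ge0$ in $\Omega$ and $w\ge0$ on
$\partial\Omega$, then $w\ge0$.}
\smallskip

Indeed, testing with $\chi^2w_-$ gives
$\lambda\int\chi^2w_-^2\le\int|\nabla\chi|^2w_-^2$, and we let $\chi$
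tend to $e^{-\theta r}$ with $0<\theta<\sqrt\lambda$. For $D\ge3$
Hardy's inequality also allows $q=O(r^{-2})$ at the origin. A point then
has zero capacity, so the differential inequality need only be checked
off the origin.

Call a smooth real solution of (\ref{main}) {\it stable} if
$y+\sqrt{1+Q}$ is bounded and $L=-\Delta-2y$ has a positive lowest
eigenvalue. The solution (\ref{start}) is stable. If $y$ is stable and
$Y$ is a supersolution, then $L(Y-y)\ge(Y-y)^2$. By (M), {\it a stable
solution lies below every locally $H^1$ supersolution of polynomial
growth in any domain on whose boundary it does so}. In particular the
stable solution is unique, has the symmetries of $Q$, and decreases with
$\ve$.

Since $-2y\to\infty$, the operator $L^{-1}$ is compact on the space
$C_b$ of bounded continuous functions. The function $y-z$ solves
(\ref{main}) at $\ve+\delta$ if
\begin{equation}\label{shift}
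Lz+z^2=\delta .
\end{equation}
By the implicit function theorem, the stable solution exists on an open
set of $\ve$ and is analytic in $\ve$. Let $(\ve_*,\infty)$ be the
component of this set containing $(0,\infty)$. For a cutoff function
$\chi$ we have
\begin{equation}\label{finite}
\int(\ve+Q)\chi^4=\int(y\,\Delta\chi^4+y^2\chi^4)
\ge-\int\frac{(\Delta\chi^4)^2}{4\chi^4}>-\infty ,
\end{equation}
so $\ve_*$ is finite. From now on $y(x,\ve)$ denotes the stable
solution. By analytic continuation and Stieltjes inversion, $\mu_x$
vanishes above $\ve_*$, and (\ref{rep}) holds for all $\ve>\ve_*$.

We need three bounds for $\ve_*<\ve\le1$. First, $y\ge y(\cdot,1)$,
which is bounded below by (\ref{start}). Second, {\it $y$ is largest at
the origin}. To see this write $Q=\sum a_kx_k^2$. Then
$L(-\partial_ky)=2a_kx_k$, and (M) in the half space $x_k>0$ gives
$\partial_ky\le0$ there. Third, for large $K$ the function
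$3K-\sqrt{1+Q}$ is a supersolution in the region $\sqrt{1+Q}>2K$. So if
$y\le K$ on the boundary of this region, then
\begin{equation}\label{outer}
y\le3K-\sqrt{1+Q}\qquad\mbox{where }\sqrt{1+Q}\ge2K .
\end{equation}

The number of states can be read off from real $\ve$. Put
\[
\delta=\ve-\ve_*,\qquad u_k=\frac{\delta^k}{k!}(-\partial_\ve)^ky .
\]
By (\ref{rep}),
\begin{equation}\label{uk}
u_1\ge u_2\ge\dots\ge0,\qquad
u_k=\int\frac{\delta^k\,d\mu_x(t)}{(\ve-t)^{k+1}}\quad(k\ge2).
\end{equation}
Let $k\ge2$ and $-1<\alpha<k$. Karamata's Tauberian theorem for
Stieltjes transforms \cite[\S1.7]{BGT} says that, as
$\delta\downarrow0$,
\begin{equation}\label{taub}
u_k(x)\sim c\,\delta^\alpha\quad\Longrightarrow\quad
N_x(\delta)\sim\frac{c\,k!}{\Gamma(2+\alpha)\Gamma(k-\alpha)}\,
\delta^{1+\alpha}.
\end{equation}
It applies equally to the measure $\int_{r<R}\mu_x\,dx$. By
(\ref{tight}) this measure accounts for all but a fraction $C/R^2$ of
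$N(\delta)$, uniformly in $\delta\le1$. Hence
\begin{equation}\label{total}
\int_{r<R}u_k\,dx\sim c_R\,\delta^\alpha\ \mbox{ with $c_R>0$ for all }R
\quad\Longrightarrow\quad N(\delta)\sim C\delta^{1+\alpha}.
\end{equation}

\medskip
{\bf 4.} Call $Q$ {\it regular} if $y(0,\ve)$ stays bounded as
$\ve\downarrow\ve_*$. In this case the three bounds show that $y$
increases to a smooth solution $y_*$ with $y_*+\sqrt{1+Q}$ bounded. The
operator $L_*=-\Delta-2y_*$ is nonnegative. Its lowest eigenvalue is
zero, since otherwise the branch would continue below $\ve_*$. Let
$\psi>0$ be its ground state, which decays exponentially. This is the
situation assumed in \cite{S}, and the calculation made there can now be
justified.

The function $z=y_*-y$ is nonnegative, is uniformly bounded, tends to
zero pointwise and satisfies $L_*z+z^2=\delta$. Since
$z=(L_*+1)^{-1}(\delta+z-z^2)$, compactness gives $z\to0$ in $C_b$.
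Write $z=a\psi+w$ with $\int w\psi=0$, so that $a>0$. The
Lyapunov--Schmidt reduction gives $w$ as an analytic function of
$(a,\delta)$ of size $O(a^2+|\delta|)$. The remaining equation is
$\delta\int\psi=\int z^2\psi$. Therefore $z$ is an analytic function of
$\sqrt\delta$ with values in $C_b$, and
\[
z=\Big(\delta\int\psi\Big/\int\psi^3\Big)^{1/2}\psi+O(\delta).
\]
Thus $u_2\sim c\,\psi\,\delta^{1/2}$, locally uniformly. By (\ref{taub})
and (\ref{total}), {\it every regular $Q$ obeys} (\ref{regular}).

Suppose that $Q$ is not regular, so that $M=y(0,\ve)\to\infty$. On
compact sets the functions $M^{-1}y(x/\sqrt M,\ve)$ lie between $-o(1)$
and $1$. A subsequence converges to a smooth $Y$ with
\[
\Delta Y+Y^2=0,\qquad 0\le Y\le Y(0)=1,\qquad -\Delta-2Y\ge0 .
\]
Farina's theorem \cite{F} states that a $C^2$ solution of
$\Delta Y+|Y|^{p-1}Y=0$ in $\R^D$, with $p>1$ and
$-\Delta-p|Y|^{p-1}\ge0$, vanishes if $D\le10$ or if
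\[
p<\frac{(D-2)^2-4D+8\sqrt{D-1}}{(D-2)(D-10)} .
\]
For $p=2$ this covers exactly $D<10+4\sqrt2$, the threshold of Joseph
and Lundgren \cite{JL}. So every $Q$ is regular when $D\le15$, which
proves (a).

Part (c) follows by induction on $D$ from the next statement, an
analogue of the result on strongly deformed domains in \cite{DD}.
{\it If $Q'$ is regular on $\R^{D-1}$, then $Q=Q'(x')+\kappa x_D^2$ is
regular for small $\kappa>0$.}

Let $\ve'_*,y'_*,L'_*,\psi'$ belong to $Q'$, and suppose that $Q$ is not
regular along a sequence $\kappa\to0$. Choose $\ve_\kappa$ so that
$y(0,\ve_\kappa)=M:=|y'_*(0)|+1$. The function $y'_*(x')$ is a
supersolution for $\ve\ge\ve'_*$, so $\ve_\kappa<\ve'_*$. By
(\ref{finite}) the $\ve_\kappa$ are bounded below. A subsequence
therefore converges to a solution of $\Delta y+y^2=\ve+Q'$ in $\R^D$
with
\[
\ve\le\ve'_*,\qquad -\sqrt{1+Q'}-C\le y\le y(0)=M .
\]
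The difference $w=y-y'_*$ satisfies
$-\partial_D^2w+L'_*w=w^2+\ve'_*-\ve$. Hence
\[
-\partial_D^2\int w\psi'\,dx'\ge\int w^2\psi'\,dx' .
\]
The function $\int w\psi'dx'$ of $x_D$ is thus concave. It is also
bounded, so it is constant. This forces $w=0$, contrary to $w(0)\ge1$.

\medskip
{\bf 5.} From now on $D\ge16$. We show that for nearly isotropic $Q$ the
last real solution is infinite at the origin. Put
\[
A=2(D-4)=mn,\qquad U=A/r^2,\qquad L_0=-\Delta-2U .
\]
Then $\Delta U+U^2=0$, and
\begin{equation}\label{L0}
L_0\,r^{-2-\gamma}=(\gamma-m)(n-\gamma)\,r^{-4-\gamma},\qquad
L_0\ge\frac{(n-m)^2}{4r^2}.
\end{equation}
The second relation is Hardy's inequality, whose use for singular last
solutions goes back to \cite{BV}. Note that $r^{-2-m}$ is locally $H^1$,
while $r^{-2-n}$ is not. On radial functions, with $t=\log r$,
\[
L_0(r^{-2}\zeta)=-r^{-4}(\partial_t+m)(\partial_t+n)\zeta .
\]
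On functions bounded as $t\to-\infty$, the inverse of
$(\partial_t+m)(\partial_t+n)$ is convolution with
\[
\cK(t)=\frac{e^{-mt}-e^{-nt}}{n-m}\,1_{t>0}\ge0,\qquad \int\cK=1/A .
\]

Call $y_s$ a {\it spike} if it solves (\ref{main}) off the origin for
some real $\ve=\ve_s$, and if, for some $\nu<2$,
\begin{equation}\label{spike}
\begin{gathered}
y_s=U+O(r^{-\nu})\ \ (r\to0),\qquad -Cr\le y_s\le-cr\ \ (r\to\infty),\\
\cL:=-\Delta-2y_s\ge c\,(r^{-2}+r).
\end{gathered}
\end{equation}
Interior estimates give $\nabla y_s=O(r^{-3})$ near the origin. So a
spike is locally $H^1$ and is a weak solution in all of $\R^D$.

First let $Q=r^2$. Then $y$ is radial, and $\zeta=r^2(U-y)$ satisfies
\begin{equation}\label{volterra}
\zeta=\cK*\big(\zeta^2-r^4(\ve+r^2)\big).
\end{equation}
We claim that $y\le U$. This is clear for $\ve\ge0$. For $\ve<0$ it
follows from (\ref{volterra}) in the ball $r^2\le-\ve$. Outside this
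ball it follows by comparison, since $U$ is a supersolution there. Now
(\ref{outer}) and (\ref{L0}) give
\[
L=L_0+2(U-y)\ge c\,(r^{-2}+r)
\]
uniformly in $\ve_*<\ve\le1$. No zero mode can form, so $Q=r^2$ is not
regular, and $M=y(0,\ve)$ takes all positive values.

Let $y^0\le U$ be the increasing limit of $y$ as $\ve\downarrow\ve_*$,
and let $\zeta^0=r^2(U-y^0)$. For large $M$ we have
$\Delta y\ge-M^2-C$ in the unit ball, and so
$y^0(r)\ge M-(M^2+C)r^2/2D$. The choice $M=r^{-2}$ shows that
$\zeta^0\le A-1/2$ for small $r$. The function $\zeta^0$ also satisfies
(\ref{volterra}). Its upper limit $a$ at $t=-\infty$ therefore obeys
$a\le a^2/A$ and $0\le a<A$, so $a=0$. The supremum $\bar\zeta(t)$ of
$\zeta^0$ over $(-\infty,t]$ satisfies
$\bar\zeta\le\bar\zeta^2/A+Ce^{4t}$ for $t\le0$. Hence $\zeta^0=O(r^4)$,
and $y^0$ is a spike.

Before perturbing $y^0$ we record some properties of $\cL$ for an
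arbitrary spike. If $|F|\le C(r^{-4}+r^2)$, the equation $\cL w=F$ has a
unique locally $H^1$ solution $\cL^{-1}F$ of polynomial growth.
Uniqueness follows from (M). For existence, solve the Dirichlet problem
in large balls. The form of $\cL$ is coercive in $H^1$ by (\ref{spike}),
and the weight $e^{-\theta r}$ gives uniform local $H^1$ bounds. Outside
a fixed ball $Cr$ is a barrier, so $w=O(r)$ at infinity. In the same way
$w$ is bounded at infinity if $F$ is, and decays exponentially if $F$
has compact support.

If $F\ge0$ is bounded and nonzero, then
\begin{equation}\label{pole}
\cL^{-1}F\sim c_F\,r^{-2-m}\quad(r\to0),\qquad c_F>0 .
\end{equation}
To prove this, take a small $\theta\in(0,2-\nu)$ and put
$B_\pm=r^{-2-m}(1\mp r^\theta)$. By (\ref{L0}), $\cL B_\pm\to\pm\infty$
at the origin. The function $w=\cL^{-1}F$ is positive, so (M) in a small
ball gives $c\le r^{2+m}w\le C$ there. Let $c_F$ be the upper limit of
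$r^{2+m}w$, attained at points with radii $r_j\to0$. A subsequence of
$r_j^{2+m}w(r_jx)$ converges off the origin to a solution of
$L_0\tilde w=0$. This solution lies below $c_Fr^{-2-m}$ and touches it,
so the two coincide by the strong maximum principle. Hence
$w\ge(c_F-o(1))B_-$ on the spheres $r=r_j$, and by (M) also inside them.
This proves (\ref{pole}).

Now we perturb $y^0$, in the spirit of \cite{DD}. Let $\cL$ belong to
$y^0$. The expression $\nu(D-2-\nu)-2A+2D$ equals $8$ at $\nu=2$. Fix
$\nu\in(0,2)$ for which it is positive, and put
$\|w\|=\sup|w|/(r^{-\nu}+r)$. We claim that for every even $F$,
continuous off the origin, there is a number $p(F)$, linear in $F$, with
\begin{equation}\label{inverse}
|p(F)|+\big\|\cL^{-1}(F+p(F))\big\|\le C\sup\frac{|F|}{r^{-\nu-2}+r^2}.
\end{equation}
Only the bound near the origin remains to be proved. We normalize the
supremum to one and split $F$ into its spherical mean and the rest.

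Let $F$ be radial. The equation $\zeta=\cK*(2\zeta^0\zeta-r^4F)$ can be
solved by iteration near $t=-\infty$. It gives a solution
$r^{-2}\zeta=O(r^{-\nu})$ of $\cL w=F$ near the origin. Since
$\zeta^0=O(e^{4t})$, the homogeneous equation has radial solutions
$w_m\sim r^{-2-m}$ and $w_n\sim r^{-2-n}$. The second is not locally
$H^1$. Thus $\cL^{-1}F=l(F)w_m+O(r^{-\nu})$ with a bounded linear
functional $l$. By (\ref{pole}), $l(1)>0$, and we take
$p(F)=-l(F)/l(1)$.

Let $F$ have zero spherical means, and take $p(F)=0$. By evenness,
$w=\cL^{-1}F$ contains only spherical harmonics of degree at least two.
Their eigenvalues on the unit sphere are at least $2D$. By Kato's
inequality, the root mean square $\bar w(r)$ of $w$ over the sphere of
radius $r$ satisfies
\[
(\cL+2D/r^2)\,\bar w\le r^{-\nu-2}+r^2 .
\]
For large $K$ the function $Kr^{-\nu}+r$ satisfies the opposite
inequality. This follows from $y^0\le U$, the choice of $\nu$, and
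(\ref{outer}). Hence $\bar w\le Kr^{-\nu}+r$ by (M). Interior estimates
on dyadic annuli give $|w|\le Cr^{-\nu}$ near the origin, and
(\ref{inverse}) is proved.

The function $y_s=y^0-w$ solves (\ref{main}), with the energy of $y^0$
shifted by $p(F)$, provided that
\[
w=\cL^{-1}(F+p(F)),\qquad F=Q-r^2-w^2 .
\]
We have $(r^{-\nu}+r)^2\le C(r^{-\nu-2}+r^2)$. So if
$|Q-r^2|\le\kappa r^2$ with $\kappa$ small, the contraction principle
gives an even solution with $\|w\|\le C\kappa$. Such a perturbation
preserves (\ref{spike}). The rescaling $y\mapsto\lambda^2y(\lambda x)$
replaces $(\ve,Q)$ by $(\lambda^4\ve,\lambda^6Q)$ and also preserves
(\ref{spike}). Thus {\it a spike exists for every $Q$ in part}~(b).

Finally, {\it any spike is the end of the stable branch}. Let $\rho_a$
be a radial mollifier of radius $a$. By Jensen's inequality,
$\rho_a*y_s$ is a smooth supersolution for $\ve\ge\ve_s+Ca^2$. If
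$\ve_*>\ve_s$, comparison with these functions shows that $Q$ is regular
and $y_*\le y_s$. Then $L_*\ge\cL\ge c$, contrary to Section 4. So
$\ve_*\le\ve_s$. For $\delta=\ve-\ve_s>0$ put $z=y_s-y$. Comparison and
(M) give
\begin{equation}\label{z}
\cL z+z^2=\delta,\qquad 0\le z\le\delta\phi,\qquad \phi=\cL^{-1}1 .
\end{equation}
Hence $y$ tends to the unbounded function $y_s$ as $\delta\downarrow0$,
and $\ve_*=\ve_s$.

\medskip
{\bf 6.} It remains to show that the existence of a spike implies
(\ref{singular}). By (\ref{pole}), $\phi\sim c_1r^{-2-m}$. The bound
$\delta\phi$ becomes comparable to $U$ at the radius
\[
\ell=(c_1\delta)^{1/m}.
\]
We shall see that the singular part of the Green function is produced in
a core of this size. All constants below are independent of the small
parameter $\delta$.

For $x\ne0$ the function $z$ is concave in $\delta$ and vanishes at
$\delta=0$. Hence $u_1\le z$. Put
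$\omega_\gamma=\ell^\gamma(r^{-2-\gamma}+1)$. From (\ref{uk}), (\ref{z})
and $y\ge y(\cdot,1)$ we get, for all $j\ge1$,
\begin{equation}\label{crude}
0\le u_j\le z\le C\omega_m,\qquad z\le Cr^{-2}\quad(r\le1).
\end{equation}
Differentiation of (\ref{main}) gives, for $j\ge2$,
\begin{equation}\label{Fj}
\cL u_j=F_j:=\sum_{i=1}^{j-1}u_iu_{j-i}-2zu_j .
\end{equation}

We improve (\ref{crude}) outside the core by means of the following
estimate. {\it Let $m<\gamma<n$. If $w$ has polynomial growth,
$\cL w\le C\ell^\gamma(r^{-4-\gamma}+1)$ for $r>\ell$, and
$w\le C\ell^{-2}$ for $r=\ell$, then $w\le C'\omega_\gamma$ for
$r\ge\ell$.} Indeed, let $\chi$ be a cutoff equal to one near the
origin. By (\ref{L0}), for large $K$,
\[
\cL(\chi r^{-2-\gamma}+K\phi)\ge c\,(r^{-4-\gamma}+1),
\]
and (M) applies in the domain $r>\ell$. Note also that, for $r\ge\ell$
and positive indices,
\begin{equation}\label{product}
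\omega_{\gamma'}\omega_{\gamma''}\le C\ell^\gamma(r^{-4-\gamma}+1)
\qquad\mbox{whenever }\gamma\le\gamma'+\gamma'' .
\end{equation}

Fix $\gamma$ with $\max(m,n-m)<\gamma<n$, and let
$\gamma_j=\min(jm,\gamma)$. Then $\gamma_i+\gamma_{j-i}\ge\gamma_j$.
Induction on $j$ in (\ref{Fj}), and the equation
$\cL(\delta\phi-z)=z^2$, now give
\begin{equation}\label{fine}
u_j\le C_j\,\omega_{\gamma_j},\qquad
0\le\delta\phi-z\le C\omega_{\gamma_2}\qquad(r\ge\ell).
\end{equation}
Fix an integer $k>n/m$ and define $\theta>0$ by
$n+\theta=\min(km,\gamma+m)$. By (\ref{crude}), (\ref{product}) and
(\ref{fine}),
\begin{equation}\label{Fbound}
|F_k|\le Cr^{-4}\ \ (r\le\ell),\qquad
|F_k|\le C\ell^{n+\theta}(r^{-4-n-\theta}+1)\ \ (r\ge\ell).
\end{equation}

Let us look inside the core. By interior estimates, the functions
$\ell^2z(\ell x)$ have locally uniform subsequential limits off the
origin. By (\ref{z}), (\ref{fine}) and $z\le y_s-y(\cdot,1)$, any such
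limit satisfies
\[
L_0Z+Z^2=0,\qquad 0\le Z\le\min(U,r^{-2-m}),\qquad
Z\sim r^{-2-m}\ \ (r\to\infty).
\]
This problem has only one solution. The difference of two solutions
$Z,Z'$ is annihilated by $L_0+Z+Z'$ and is $o(r^{-2-m})$ both at zero
and at infinity. Since $r^{-2-m}$ is a positive supersolution of this
operator, the difference vanishes. So the whole family converges, and
the limit is radial:
\[
Z=r^{-2}\Phi(r^{-m}),\qquad 0<\Phi(s)\le\min(A,s),\qquad
\Phi(s)\sim s\ \ (s\to0).
\]
Positivity follows from the strong maximum principle. As a function of
$t=\log r$, $\Phi$ solves
\begin{equation}\label{kpp}
\ddot\Phi+(D-6)\dot\Phi+A\Phi-\Phi^2=0 .
\end{equation}
This is the equation of a Fisher--KPP front, and (\ref{roots}) gives the
two decay rates of its tail. These rates are familiar for radial
solutions of the Lane--Emden equation \cite{GNW}. Their ratio also
governs the tail of the partition function of a polymer on a disordered
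tree \cite{DS}.

If we keep $\ell$ and replace $\delta$ by $\lambda\delta$ in $z$, the
limit becomes $r^{-2}\Phi(\lambda r^{-m})$. By (H), applied to
$-\ell^2z$ as a function of $\lambda$, the function $\Phi$ is analytic
on $(0,\infty)$ and all derivatives in $\lambda$ converge. Thus, with
$s=e^{-mt}$,
\begin{gather*}
\ell^2u_j(\ell x)\to r^{-2}g_j(t),\qquad
g_j=-(-s)^j\Phi^{(j)}(s)/j!\ge0,\\
\ell^4F_k(\ell x)\to r^{-4}F(t),\qquad
F=\sum_{j=1}^{k-1}g_jg_{k-j}-2\Phi g_k .
\end{gather*}
From (\ref{crude}), (\ref{Fj}), (\ref{fine}) and (\ref{Fbound}) we
obtain
\begin{equation}\label{gk}
\begin{gathered}
(\partial_t+m)(\partial_t+n)g_k=-F,\\
g_k\le C\min(1,e^{-\gamma t}),\qquad |F|\le C\min(1,e^{-(n+\theta)t}).
\end{gathered}
\end{equation}

Let $\phi_R=\cL^{-1}1_{r<R}$. It decays exponentially, and
$\phi_R\sim c_Rr^{-2-m}$ at the origin with $c_R>0$. By (\ref{Fj}),
\[
\int_{r<R}u_k\,dx=\int\phi_RF_k\,dx .
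\]
The region $r>1$ contributes $O(\ell^{n+\theta})$ to the right side. In
the region $r<1$ we rescale by $\ell$ and use $D-6-m=n$. The bound
(\ref{Fbound}) justifies dominated convergence, and we find
\begin{equation}\label{J}
\ell^{-n}\int_{r<R}u_k\,dx\to c_R\,|S^{D-1}|\,J,\qquad
J=\int_{-\infty}^\infty e^{nt}F(t)\,dt .
\end{equation}

Clearly $J\ge0$, and we must exclude $J=0$. Since $g_k$ is bounded,
$g_k=-\cK*F$, that is,
\[
(n-m)g_k(t)=e^{-nt}\int_{-\infty}^te^{nt'}F\,dt'
-e^{-mt}\int_{-\infty}^te^{mt'}F\,dt' .
\]
Because $\gamma>m$, the bounds (\ref{gk}) force $\int e^{mt}F\,dt=0$. If
also $J=0$, then
\[
(n-m)g_k(t)=\int_t^\infty
\big(e^{n(t'-t)}-e^{m(t'-t)}\big)\big(-F(t')\big)\,dt' .
\]
In particular $M(t)=\sup_{t'\ge t}e^{nt'}g_k(t')$ is finite. But
$-F\le2\Phi g_k\le2e^{-mt}g_k$, so $M(t)\le Ce^{-mt}M(t)$. Then $g_k$
vanishes for large $t$, and the analytic function $\Phi$ is a
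polynomial. This is impossible, since $\Phi$ is bounded and not
constant.

Thus $J>0$. Since $\ell^n=(c_1\delta)^{n/m}$, relations (\ref{J}) and
(\ref{total}) give $N(\delta)\sim C\delta^{1+n/m}$.

Last, we treat the center of the bulge. Choose $a\in(0,1)$ with
$A/(1+a)^2>A-\Phi(1)$, and a vector $\xi$ of length $a\ell$. The
function $Y(x)=y_s(x+\xi)-1$ satisfies
\[
\Delta Y+Y^2=\ve_*+Q(x+\xi)+1-2y_s(x+\xi).
\]
For small $\ell$ it is therefore a supersolution in the ball $r<\ell$.
On the boundary of this ball $\ell^2Y\ge A/(1+a)^2-o(1)$, while
$\ell^2y\to A-\Phi(1)$. Comparison gives $y(0,\ve)\le C\ell^{-2}$.

Since $y$ is largest at the origin, $\ell^2y(\ell x)$ is locally bounded
in all of $\R^D$. It converges there to a smooth extension of $U-Z$. The
limit is nonnegative, superharmonic and not zero, so it is positive at
the origin. Hence $y(0,\ve)\sim C\delta^{-2/m}$. By (H) this relation
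may be differentiated, and $u_2(0)\sim C\delta^{-2/m}$. As $m>2$,
(\ref{taub}) applies and gives $N_0(\delta)\sim C'\delta^{1-2/m}$. The
theorem is proved.

\medskip
{\bf 7.} In the first singular dimension the core can be found
explicitly. For $D=16$ the front (\ref{kpp}) has exactly the special
speed of Ablowitz and Zeppetella \cite{AZ}, and substitution shows that
\[
\Phi(s)=\frac{24\,s}{(\sqrt{24}+\sqrt s)^2}
=s-\frac{s^{3/2}}{\sqrt6}+\dots
\]
The first nonanalytic term displays $\beta=3/2$.

The exponents (\ref{singular}) also occur for quasi 1D matrices whose
width varies along the diagonal. Let $h$ and $\sigma$ depend only on the
distance to the origin. Cut the torus $\R^D/d\Z^D$ by this distance into
consecutive shells $S_1,S_2,\dots$ of volume $b^{-D}$, and choose
$X_i\in S_i$. In (\ref{model}) take $h_i=h(X_i/d)$,
$\sigma_i=\sigma(X_i/d)$ and
\[
P_{ij}=b^D\int_{S_i}\int_{S_j}f(X-X')\,dX\,dX',\qquad x_i=\sqrt\eta\,X_i .
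\]
For $b^D\ll i\ll(bd)^D$ the width of this band is of order
$b\,i^{1-1/D}$. The matrix $P$ is symmetric and stochastic, with entries
$O(b^{-D})$. The shells have thickness $O(1/b)$, so $\Delta_d\to\Delta$
on smooth radial functions, and $\Delta_dr^2\le C$. For isotropic $Q$
all comparison functions of Section 2 are radial. That section therefore
applies unchanged and gives the same measure $\mu$. So a wire which
widens in this way has a square root edge for $D\le15$ and obeys
(\ref{singular}) for $D\ge16$. The first derivative term, which is
negligible at the bulge considered in \cite{S}, survives here as
$(D-1)y'/r$.

Our results concern the averaged integrated density, with $d\to\infty$
taken before $\delta\to0$. They say nothing about individual levels. The
condition $b\ge d^{10}$ is only a convenient sufficient one; for $D=1$
the expected range is $d\ll b^{3/5}$ \cite{S}. For $D\ge16$ we have not
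located the boundary between the forms $Q$ of parts (b) and (c), and we
have not excluded further exponents at intermediate anisotropy.

\end{document}
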